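# Noise in the Culled Zoo: Gain-Loss Bounds and Factor Selection under Fat-Tailed Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best subset selection of pricing factors can be regularized by forcing the fitted linear stochastic discount factor (SDF) to obey gain-loss bounds at each of the $T$ sample dates. We ask which factors are then selected. Factors are conditionally Gaussian and share a volatility with tail index $\nu>2$. Finitely many are priced and $K\to\infty$ are pure noise. Under regularity conditions on volatility and the test assets, if $\log K=o(T)$, the selected model with $k\ge2$ factors contains noise with probability approaching one, and we determine its composition. With enough uncorrelated priced factors of equal strength, the number of noise factors is $2k/(\nu+2)$ up to rounding. In the dense model with $K=o(T)$, noise makes up a limiting share $2/(\nu+2)$ of SDF variance. Letting the sparse SDF be clipped on $m$ dates leaves the selection law unchanged if $m=o(\log K)$, and recovers the strongest subset if $\log K\ll m\ll T$.

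Keywords: Factor selection, gain-loss ratio, useless factors, regular variation, scenario optimization

## 1 Introduction

Bakshi, Christensen, Crosby, and Gao (2025), henceforth BCCG, choose $k$ factors from a large menu by minimizing the $L^1$ or $L^2$ distance between a linear SDF and the admissible SDFs. To exclude implausibly good deals, they require both the admissible and the fitted SDF to lie between two positive bounds at every sample date. Their simulations and empirical work use this regularized problem. Their consistency theorems concern the problems without the bounds, and a fixed menu.

If factors are unbounded, the bounds on the fitted SDF shrink its loadings to zero as the sample grows. That alone need not matter. The outputs of interest are the list of selected factors and the implied portfolio, which is rescaled to the volatility of the market. Neither depends on the overall size of the loadings. This paper asks whether the bounds change *which* factors are selected.

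**A price for noise.** They do when factors share a fat-tailed volatility. The exposure of the SDF to priced risk is then limited by a few turbulent dates. A factor with no pricing content is valuable if it happens to offset the priced factors on those dates. There are about $K^j$ ways to pick $j$ of $K$ noise factors, which is enough to offset on the order of $j\log K$ dates. With tail index $\nu$, the attainable exposure is therefore proportional to $j^{1/\nu}$.

Theorem 1 makes this exact. Under Assumptions 1–3 below, with $k\ge2$, $K\to\infty$ and $\log K=o(T)$, the selected set $S$ of priced factors maximizes
$$s(S)^2\,(k-|S|)^{2/\nu},$$
and noise fills every other slot. Here $s(S)$ measures pricing strength. In a frictionless benchmark with traded factors, it is proportional to the maximal Sharpe ratio of $S$. For example, take $k=7$, $\nu=5$ and at least six uncorrelated priced factors of equal strength. Then exactly two of the seven selected factors are noise, with probability approaching one. The law holds for both distances, with or without bid-ask spreads, and after bagging with a fixed number of draws.

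**Dense models and a remedy.** Under the same assumptions and with $K=o(T)$, the dense model puts a limiting share $2/(\nu+2)$ of its variance on noise (Theorem 2). The share for the sparse model is strictly smaller, so the regularization alone can make sparse models outperform dense ones. Theorem 3 locates the threshold for repairing the sparse model: about $\log K$ dates must be released from the bounds. It also shows that the distortion is absent under constant volatility, for example when $K$ grows polynomially. Constant volatility is the case that BCCG simulate.

**Related work.** That a linear SDF in unbounded factors cannot stay positive goes back to Dybvig and Ingersoll (1982). Gain-loss bounds are due to Bernardo and Ledoit (2000). Kan and Zhang (1999) and Gospodinov, Kan, and Robotti (2014) show that useless factors can appear priced because their loadings are unidentified. The mechanism here is different: all loadings vanish, and noise is selected because it relaxes a constraint.

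A problem with one constraint per observation is a scenario program (Calafiore and Campi, 2006), related to the minimax portfolio of Young (1998). The closest mathematical work is Blanchet, Jorritsma, and Zwart (2024). For linear scenario programs of fixed dimension with nonnegative risks, they show that the rescaled value has a deterministic limit under light tails and a random limit under heavy tails. They leave growing dimension open. In our model the dimension grows, and we find deterministic limits that describe the support and direction of the solution. Kondor, Pafka, and Nagy (2007), El Karoui (2010), and Caccioli, Kondor, and Papp (2015) study portfolio estimation error when dimension is proportional to sample size. The errors found here persist when that ratio tends to zero. Discarding constraints is a known device (Campi and Garatti, 2011); Theorem 3 identifies how many must go for selection to work.

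The proofs use two established techniques. For the sparse model we use a truncated second moment argument in the style of the mutual covering lemma (El Gamal and van der Meulen, 1981). Gamarnik and Zadik (2022) use second moments to study sparse least squares fits to pure noise. For the dense model we use Gordon's (1988) inequality, which Stojnic (2013) applied to random feasibility problems.

Section 2 sets out the model and the estimators. Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and Admissible SDFs

As in BCCG, SDFs are scaled to have mean one. There are $N$ risky test assets with excess returns $X_t$ and constant half-spreads $c\in\mathbb R^N_+$. The menu contains $p$ priced factors and $K\ge3$ noise factors,
$$f_t=\mu+\sigma_tz_t\in\mathbb R^p,\qquad g_t=\sigma_t\varepsilon_t\in\mathbb R^K. \tag{1}$$
The number $K$ may grow with $T$, while $N$, $p$ and $k$ are fixed.

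**Assumption 1** *The process $(\sigma_t,z_t,X_t)$ is stationary and ergodic, with $\sigma_t>0$, $\mathbb E\sigma_t^2=1$ and $\mathbb E\|X_t\|^2<\infty$. The $z_t$ are i.i.d. $N(0,\Sigma)$, independent of $(\sigma_t)$, with $\Sigma$ positive definite. The $\varepsilon_t$ are i.i.d. $N(0,I_K)$, independent of the whole process $(\sigma_t,z_t,X_t)$.*

Thus the noise factors have mean zero conditional on all returns and priced factors. They share only the volatility.

**Assumption 2** *The tail $\bar F(x)=\Pr(\sigma_t>x)$ is regularly varying with index $-\nu$, where $\nu>2$. Whenever $x_T\to\infty$ and $T\bar F(x_T)\to\infty$,*
$$\frac{\#\{t\le T:\sigma_t>x_T\}}{T\bar F(x_T)}\to_p1.$$

The second condition follows from Chebyshev's inequality if $\sigma_t$ is i.i.d., so multivariate Student $t$ factors are covered. It also holds if $\sigma_t$ is a function of a stationary Gaussian AR(1), however persistent. In that case the correlations of the exceedance indicators decay geometrically, uniformly in the threshold.

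Fix a gain-loss bound $\mathsf b^{\rm glr}>1$ and put
$$u=\sqrt{\mathsf b^{\rm glr}},\qquad \ell=1/u,\qquad I=[1-u,\,1-\ell].$$
Write $\mathbb E_T$ for the sample average. A sequence $(n_t)$ is *admissible* if $\ell\le n_t\le u$ for all $t$, $\mathbb E_Tn=1$, and $-c\le\mathbb E_T[nX]\le c$.

### 2.2 Distance Measures and Pricing Strength

For $\mathsf q\in\{1,2\}$, the distance of a candidate SDF $y$ from the admissible set is
$$Q_T(y)=\min\{\mathbb E_T|n-y|^{\mathsf q}:n\text{ admissible}\}.$$
Its dual involves the payoffs $x_t(\xi)=\xi_0+\xi_1'X_t$, where $\xi=(\xi_0,\xi_1)\in\mathbb R^{1+N}$, and the functions
$$\rho(y,x)=\min_{\ell\le n\le u}\{|n-y|^{\mathsf q}+nx\},\qquad D(\xi)=\mathbb E\rho(1,x_t(\xi))-\xi_0-c'|\xi_1|.$$
Absolute values are taken componentwise. Let $\psi$ be the projection onto $[-1,1]$ if $\mathsf q=1$, and onto $2I$ if $\mathsf q=2$.

**Assumption 3** *The concave function $D$ has a unique maximizer $\xi^*$. With $\psi_t^*=\psi(x_t(\xi^*))$, the vector $\gamma=\operatorname{Cov}(f_t,\psi^*_t)$ is nonzero.*

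The payoff $\psi_t^*$ is a collar on the portfolio that the constant SDF misprices most. Define the *strength* of $S\subseteq\{1,\dots,p\}$ by
$$s(S)=(\gamma_S'\Sigma_{SS}^{-1}\gamma_S)^{1/2},\qquad s(\emptyset)=0.$$
Write $\|b\|_\Sigma=(b'\Sigma b)^{1/2}$. If $s(S)>0$, let $\beta(S)$ equal $\Sigma_{SS}^{-1}\gamma_S/s(S)$ on $S$ and zero elsewhere, so that $\|\beta(S)\|_\Sigma=1$.

**Proposition 1 (Traded benchmark)** *Suppose that Assumption 1 holds, $c=0$, and $X_t=\mu_X+\sigma_t\zeta_t$. Here the $\zeta_t$ are i.i.d. $N(0,\Sigma_X)$, independent of $(\sigma_t)$, with $\Sigma_X$ positive definite. Suppose that $f_t$ is a subvector of $X_t$ and $\mu\ne0$. Suppose also that some random variable $n$ with values in a compact subset of $(\ell,u)$ satisfies $\mathbb En=1$ and $\mathbb E[nX_t]=0$. Then Assumption 3 holds for both values of $\mathsf q$, and $\gamma$ is a positive multiple of $\mu$.*

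In this benchmark $s(S)$ is proportional to the maximal Sharpe ratio
$$\mathrm{SR}(S)=(\mu_S'\Sigma_{SS}^{-1}\mu_S)^{1/2},$$
which is the model comparison criterion of Barillas and Shanken (2017).

### 2.3 Best Subset Selection

A constant is always included, as in BCCG's application, and is not counted in $k$. A linear SDF with unit sample mean is then $1-h_t$, where
$$h_t=\beta'(f_t-\mathbb E_Tf)+\theta'(g_t-\mathbb E_Tg).$$
It obeys the gain-loss bounds exactly when $h_t\in I$. Write $\|\cdot\|_0$ for the number of nonzero entries.

**Problem 1 (Best Subset Selection with Gain-Loss Bounds)**
$$\min_{\beta,\theta}\ Q_T(1-h)\quad\text{subject to}\quad h_t\in I\ \ (t=1,\dots,T),\qquad\|\beta\|_0+\|\theta\|_0\le k.$$

**Problem 2 (Dense Model with Gain-Loss Bounds)** *Solve Problem 1 without the sparsity constraint.*

These are Problems 2 and 3 of BCCG. We omit their fixed bound on the loadings, which is asymptotically slack.

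In the *bagged* version, $\mathbb E_T$ is replaced throughout by an average with weights proportional to $W_t$. The weights are constant on blocks of fixed length, independent standard exponential across blocks, and independent of the data. The bagged selection is the set of factors chosen most often across draws.

For a solution $(\hat\beta,\hat\theta)$, let $\hat S$ be the support of $\hat\beta$. Let $\hat\jmath=\|\hat\theta\|_0$ be the number of selected noise factors. The *noise share* of the SDF's out-of-sample variance is
$$\hat\omega=\frac{\|\hat\theta\|^2}{\|\hat\beta\|_\Sigma^2+\|\hat\theta\|^2}.$$
Limits are taken as $T\to\infty$, and "wpa1" means with probability approaching one. Each theorem includes the assertion that a solution exists wpa1, and its conclusions hold uniformly over all solutions.

## 3 What the Gain-Loss Bounds Select

### 3.1 Composition of the Best Subset

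**Theorem 1** *Suppose that Assumptions 1–3 hold, $k\ge2$, $K\to\infty$ and $\log K=o(T)$. Solutions of Problem 1 have the following properties.*

*(i) Wpa1, $\hat\jmath=k-|\hat S|\ge1$ and*
$$\hat S\in\operatorname*{arg\,max}_{S\subseteq\{1,\dots,p\},\ |S|\le k}\ s(S)^2\,(k-|S|)^{2/\nu}. \tag{2}$$

*(ii) $\hat\beta/\|\hat\beta\|_\Sigma-\beta(\hat S)\to_p0$. There are constants $0<\omega_1<\omega_2<2/(\nu+2)$, depending only on $\nu$ and $\mathsf b^{\rm glr}$, such that $\hat\omega\in[\omega_1,\omega_2]$ wpa1.*

*Both statements also hold for each bootstrap draw. Hence (i) holds for the bagged selection with any fixed number of draws.*

Theorem 1 says that the last slot always goes to noise, however strong the competing priced factor. Moreover, the selected noise factors do not merely occupy idle slots, since they carry a nonvanishing share of the variance.

**Corollary 1** *Under the conditions of Theorem 1, suppose that $\Sigma$ is diagonal. Then $\hat\jmath\ge\lfloor2k/(\nu+2)\rfloor$ wpa1. If in addition $p\ge k-1$ and all priced factors are equally strong, then wpa1*
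$$\hat\jmath\in\left\{\left\lfloor\frac{2k}{\nu+2}\right\rfloor,\ \left\lceil\frac{2k}{\nu+2}\right\rceil\right\}.$$

In the equal-strength case the count depends only on $k$ and $\nu$. Raising the gain-loss bound to another fixed level does not reduce it.

### 3.2 Sparse versus Dense Models

**Theorem 2** *Suppose that Assumptions 1–3 hold, $K\to\infty$ and $K=o(T)$. Solutions of Problem 2 satisfy*
$$\hat\omega\to_p\frac2{\nu+2},\qquad\frac{\hat\beta}{\|\hat\beta\|_\Sigma}\to_p\beta(\{1,\dots,p\}).$$

The same fraction thus appears twice. It is the share of slots lost in the equal-strength sparse model, and the share of variance lost in the dense model.

Consider the benchmark of Proposition 1, and treat the noise factors as excess returns. The fitted portfolio has out-of-sample Sharpe ratio
$$\widehat{\mathrm{SR}}=\frac{\hat\beta'\mu}{(\|\hat\beta\|_\Sigma^2+\|\hat\theta\|^2)^{1/2}}.$$
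When $k\ge2$, $K\to\infty$ and $K=o(T)$, Theorems 1 and 2 give
$$\widehat{\mathrm{SR}}^2_{\rm sparse}=(1-\hat\omega)\,\mathrm{SR}(\hat S)^2+o_p(1),\qquad\widehat{\mathrm{SR}}^2_{\rm dense}\to_p\frac\nu{\nu+2}\,\mathrm{SR}(\{1,\dots,p\})^2.$$
Suppose that the maximizers in (2) attain the full Sharpe ratio, as happens when $p=1$. Since $\omega_2<2/(\nu+2)$, the sparse model then beats the dense one by a fixed margin, even though $K/T\to0$. Both fall short of the optimum.

### 3.3 Relaxing the Bounds

The bounds can be enforced by clipping the fitted SDF rather than by restricting its loadings. Let $\Pi$ be the projection onto $I$.

**Problem 3 (Best Subset Selection with $m$ Clipped Dates)**
$$\min_{\beta,\theta}\ Q_T(1-\Pi h)\quad\text{subject to}\quad\#\{t\le T:h_t\notin I\}\le m,\qquad\|\beta\|_0+\|\theta\|_0\le k.$$

The SDF $1-\Pi h_t$ obeys the gain-loss bounds both in and out of sample, although its sample mean need not be exactly one. Problem 1 is the case $m=0$.

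**Theorem 3** *Suppose that Assumptions 1 and 3 hold.*

*(i) Under the conditions of Theorem 1, if $m=o(\log K)$, then its conclusions hold for Problem 3.*

*(ii) If Assumption 2 holds, $\log K=o(m)$ and $m=o(T)$, then solutions of Problem 3 satisfy*
$$s(\hat S)=\max_{|S|\le k}s(S)\ \text{ wpa1},\qquad\hat\omega\to_p0,\qquad\hat\beta/\|\hat\beta\|_\Sigma-\beta(\hat S)\to_p0. \tag{3}$$

*(iii) If instead $\sigma_t\equiv1$ and $\log\log K=o(\log T)$, then solutions of Problem 1 satisfy (3).*

*In cases (ii) and (iii), if only sets of size $k$ attain the maximum in (3), then $\hat\jmath=0$ wpa1.*

The remedy in (ii) requires no knowledge of $\nu$. For example, $m=\lceil\sqrt T\rceil$ works whenever $K$ grows polynomially in $T$.

## 4 Conclusion

With a common fat-tailed volatility and a growing menu of noise factors, gain-loss bounds on a fitted linear SDF make best subset selection spend slots on hedging the extreme dates of the sample. Under our assumptions the number of such slots follows the rule (2). Bagging does not change the rule, because reweighting dates leaves every date's constraint in force. Clipping the SDF on a vanishing fraction of dates, numbering many more than $\log K$, restores selection by pricing strength.

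The results have limits. They use conditional normality and a volatility shared by the noise factors. The sparse limit requires $\log K\to\infty$, so it does not establish that any factor chosen from BCCG's 64-factor menu is noise. We do not treat the window in which $m$ is proportional to $\log K$.

## Appendix: Technical Results and Proofs

### A.1 Notation and Gaussian Inequalities

Throughout, $G$ and $Z$ are independent standard normal variables, and $\mathbf G_1,\mathbf G_2$ are independent standard normal vectors. The letter $C$ denotes a constant that may change from line to line. Put $\|h\|_T=(\mathbb E_Th^2)^{1/2}$.

We treat ordinary and bootstrap averages together. Write $\mathbb E_TY=\sum_t\bar W_tY_t$ with $\bar W_t=W_t/\sum_sW_s$, where $W_t=1$ in the ordinary case. For an integrable, stationary and ergodic $Y_t$ independent of the weights,
$$\mathbb E_TY\to_p\mathbb EY,\qquad \mathbb E_T[W|Y|]=O_p(1),\qquad\sum_t\bar W_t^2|Y_t|=O_p(1/T).$$
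For the first statement, truncate $Y_t$, bound the conditional variance of $T^{-1}\sum_t(W_t-1)Y_t$, and apply the ergodic theorem. The other two follow from Markov's inequality. The *base data* are the process $(\sigma_t,z_t,X_t)$ and the weights.

Let $\mathcal E$ be a matrix of independent standard normals. For a bounded set $A$, put $\operatorname{wd}(A)=\mathbb E\sup_{a\in A}a'\mathbf G_1$ and $\operatorname{rad}(A)=\sup_{a\in A}\|a\|$. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that
$$\mathbb E\sup_{a\in A,\,v\in V}a'\mathcal Ev\le C\{\operatorname{wd}(A)\operatorname{rad}(V)+\operatorname{wd}(V)\operatorname{rad}(A)\}. \tag{A1}$$

We use Gordon's inequality in the form of Thrampoulidis, Oymak, and Hassibi (2015, Theorem 3). For compact sets $U,V$, continuous $\chi$ and real $r$,
$$\begin{aligned}&\Pr\Big(\min_{x\in U}\max_{y\in V}\{y'\mathcal Ex+\chi(x,y)\}<r\Big)\\&\quad\le2\Pr\Big(\min_{x\in U}\max_{y\in V}\{\|x\|y'\mathbf G_1+\|y\|x'\mathbf G_2+\chi(x,y)\}\le r\Big).\end{aligned} \tag{A2}$$

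### A.2 Reduction to a Linear Objective

**Lemma 1** *Suppose that Assumptions 1 and 3 hold and $\delta_T\to0$. Uniformly over $h\in I^T$ with $\|h\|_T\le\delta_T$,*
$$Q_T(1-h)=Q_T(1)-\mathbb E_T[\psi^*h]+o_p(1)\|h\|_T.$$

**Proof.** Since $n$ ranges over a compact box, the minimax theorem gives $Q_T(1-h)=\sup_\xi D_T(h,\xi)$, where
$$D_T(h,\xi)=\mathbb E_T\rho(1-h,x(\xi))-\xi_0-c'|\xi_1|.$$

Let $y\in[\ell,u]$. For $\mathsf q=1$ we have $\rho(y,x)=y\psi(x)+\ell(x-1)^+-u(-x-1)^+$. For $\mathsf q=2$, the derivative $\partial_y\rho(y,x)$ is the projection of $x$ onto $[2(y-u),2(y-\ell)]$. In both cases,
$$|\rho(1-h,x)-\rho(1,x)+h\psi(x)|\le h^2\qquad(h\in I,\ x\in\mathbb R). \tag{A3}$$
In particular, $\sup_\xi|D_T(h,\xi)-D_T(0,\xi)|\le C\delta_T$.

The concave functions $D_T(0,\cdot)$ converge to $D$ pointwise in probability, and hence uniformly on compact sets (Pollard, 1991). Fix $\epsilon>0$. Wpa1, for all the $h$ considered, $D_T(h,\cdot)$ is larger at $\xi^*$ than anywhere on the sphere of radius $\epsilon$ about $\xi^*$. By concavity it has a global maximizer $\xi(h)$ inside that sphere. Therefore
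$$D_T(h,\xi(0))-D_T(0,\xi(0))\le Q_T(1-h)-Q_T(1)\le D_T(h,\xi(h))-D_T(0,\xi(h)).$$
Now use (A3) and the fact that $\psi$ is 1-Lipschitz. Each outer term differs from $-\mathbb E_T[\psi^*h]$ by at most
$$\|h\|_T^2+\epsilon\|h\|_T(1+\mathbb E_T\|X\|^2)^{1/2}.$$
Since $\epsilon$ is arbitrary, the result follows. ∎

Given a scale $\lambda=\lambda_T\to0$, write $(\beta,\theta)=\lambda(b,v)$ and $w_t=1/(\lambda\sigma_t)$. Define
$$\mathcal F_T=\{(b,v):\ b'z_t+v'\varepsilon_t\in w_tI\text{ for all but at most }m\text{ dates }t\le T\}.$$
In the sparse case we also impose $\|b\|_0+\|v\|_0\le k$, and in the dense case $m=0$. The set $\mathcal F_T$ is closed and star-shaped about the origin. Put $H=\log K$ in the sparse case and $H=K$ in the dense case.

**Lemma 2** *Suppose that Assumptions 1 and 3 hold, $H/T=O(\lambda^2)$, and $\mathcal F_T$ lies wpa1 in a ball of fixed radius. Then solutions exist wpa1. Moreover, there is $\delta_T\to0$ such that wpa1 every solution equals $\lambda(1+\delta_T)(\hat b,\hat v)$ with*
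$$(\hat b,\hat v)\in\mathcal F_T,\qquad\gamma'\hat b\ge\max_{\mathcal F_T}\gamma'b-o_p(1).$$

**Proof.** Let $\mathcal B$ be a ball about the origin of fixed radius, intersected with the sparsity constraint if there is one. All estimates below are uniform over $(b,v)\in\mathcal B$. The set $V$ of possible $v$ is symmetric, has bounded radius, and satisfies $\operatorname{wd}(V)\le C\sqrt H$. Put $h_t^0=\lambda\sigma_t(b'z_t+v'\varepsilon_t)$, so that $h=h^0-\mathbb E_Th^0$. We apply (A1) conditional on the base data, and handle the terms in $z_t$ by the ergodic theorem.

*Claim 1: $\mathbb E_Th^0=o_p(\lambda)$ and $\mathbb E_T[\psi^*h]=\lambda\gamma'b+o_p(\lambda)$.*

Take $A$ to be the single vector $(\bar W_t\sigma_t)_t$ or $(\bar W_t\sigma_t\psi_t^*)_t$. Each has norm $O_p(T^{-1/2})$. The terms in $\varepsilon_t$ are therefore $\lambda O_p(\sqrt{H/T})=o_p(\lambda)$. The terms in $z_t$ give the claim, because $\mathbb E[\sigma_tz_t]=0$ and $\mathbb E[\psi_t^*\sigma_tz_t]=\gamma$.

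*Claim 2: $\|\Pi h\|_T=O_p(\lambda)$ and $\mathbb E_T|h-\Pi h|=o_p(\lambda)$.*

Let $\mathcal U=\{t:W_t\sigma_t^2\le T/H\}$. Then
$$\mathbb E_T1_{\mathcal U^c}\le(H/T)\,\mathbb E_T[W\sigma^2]=O_p(\lambda^2).$$

The ellipsoid $A=\{(\bar W_t^{1/2}\sigma_t1_{\mathcal U}(t)a_t)_t:\|a\|\le1\}$ has width $O_p(1)$ and radius $O_p(H^{-1/2})$. Hence $\|h1_{\mathcal U}\|_T=O_p(\lambda)$. Since $|\Pi h|\le\min(|h|,u)$, the first statement follows.

The box $A=\{(\bar W_t\sigma_t1_{\mathcal U^c}(t)a_t)_t:\max_t|a_t|\le1\}$ has radius $O_p(T^{-1/2})$. Its width is at most $\mathbb E_T[\sigma1_{\mathcal U^c}]$, which is $o_p(1)$ by Cauchy–Schwarz. Likewise $\mathbb E_T[\sigma\|z\|1_{\mathcal U^c}]=o_p(1)$. Hence $\mathbb E_T[|h|1_{\mathcal U^c}]=o_p(\lambda)$. Now use $|h-\Pi h|\le h^2/(1-\ell)$ on $\mathcal U$, and $|h-\Pi h|\le|h|$ elsewhere. This proves Claim 2.

Lemma 1 and the two claims give, uniformly on $\mathcal B$,
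$$Q_T(1-\Pi h)=Q_T(1)-\lambda\gamma'b+o_p(\lambda). \tag{A4}$$

Let $\mathcal G_T$ be the feasible set of the estimation problem, divided by $\lambda$. It too is closed and star-shaped. Take the radius of $\mathcal B$ to be three times that of the ball containing $\mathcal F_T$. By Claim 1 and because $0$ is interior to $I$, for each $\delta\in(0,1)$ we have wpa1
$$(1-\delta)\mathcal F_T\subseteq\mathcal G_T,\qquad\mathcal G_T\cap\mathcal B\subseteq(1+\delta)\mathcal F_T.$$
The second inclusion and star-shapedness force $\mathcal G_T\subseteq\mathcal B$. Thus $\mathcal G_T$ is compact and solutions exist. Let $\delta=\delta_T\to0$ sufficiently slowly and apply (A4). ∎

### A.3 The Cost of Offsetting Extreme Dates

Under Assumption 2, take a sequence $L\to\infty$ with $L=o(T)$. Choose $\lambda$ so that
$$T\bar F(1/\lambda)\sim L. \tag{A5}$$
Regular variation makes this possible. Then $\lambda\to0$, and $L/T=o(\lambda^2)$ because $\nu>2$. Put $\Lambda(dw)=\nu w^{\nu-1}dw$ on $(0,\infty)$.

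**Lemma 3** *Let $Y_t$ be i.i.d. and independent of $(\sigma_t)$. Let $\varphi(y,w)\ge0$ be measurable and nonincreasing in $w$, with*
$$\mathbb E[\varphi(Y_1,w)+\varphi(Y_1,w)^2]\le Ce^{-w}/w.$$
*Under Assumption 2 and (A5),*
$$\frac1L\sum_{t\le T}\varphi(Y_t,w_t)\to_p\int\mathbb E\varphi(Y_1,w)\,\Lambda(dw).$$

**Proof.** Assumption 2 gives $L^{-1}\#\{t:w_t<w\}\to_pw^\nu$ for each $w>0$. For large $T$ and all $w>0$, we also have
$$L^{-1}\mathbb E\#\{t:w_t<w\}\le C\max(w^2,w^{\nu+1}).$$
If $1/(\lambda w)$ exceeds a fixed constant, this follows from Potter's bounds (Bingham, Goldie, and Teugels, 1987, Theorem 1.5.6). Otherwise it follows from $1/\bar F(1/\lambda)\le C\lambda^{-\nu-1}$.

Summing over dyadic intervals shows that $L^{-1}\mathbb E\sum_te^{-w_t}/w_t$ is bounded. It also shows that the contribution of $w_t\notin[\delta,1/\delta]$ tends to zero with $\delta$, uniformly in large $T$.

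On $[\delta,1/\delta]$ the function $\mathbb E\varphi(Y_1,\cdot)$ is bounded and monotone. Hence the conditional mean of the normalized sum, given $(\sigma_t)$, converges in probability to the integral. Its conditional variance is $O_p(1/L)$. ∎

For $r,\tau\ge0$, define
$$\phi(x,\tau,w)=-\log\Pr(x+\tau G\in wI),\qquad J(r,\tau)=\int\mathbb E\phi(rZ,\tau,w)\,\Lambda(dw).$$
For $\omega\in[0,1]$, define
$$R(\omega)=\frac{(1-\omega)^{\nu/2}}{J(\sqrt{1-\omega},\sqrt\omega)}.$$

**Lemma 4** *(a) The functions $\phi$ and $J$ are lower semicontinuous. The function $J$ is homogeneous of degree $\nu$, positive off the origin, finite if $\tau>0$, and infinite if $\tau=0<r$. For $\tau>0$, both $\phi(rZ,\tau,w)$ and its square satisfy the conditions of Lemma 3.*

*(b) The function $R$ attains a positive maximum $R^*$. Its maximizers form a compact set $\mathcal O\subset(0,2/(\nu+2))$.*

**Proof.** (a) Semicontinuity follows from Fatou's lemma, because $I$ is closed. Homogeneity follows by rescaling $w$. Positivity and the case $\tau=0$ are immediate.

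Fix $\tau>0$. Bounding the normal density from below on $\min(w,1)I$ gives
$$\phi(x,\tau,w)\le C\{1+x^2+\log^+(1/w)\}.$$
For large $w$ and $|x|\le(1-\ell)w/2$, the normal tail bound gives $\phi\le Ce^{-w^2/C}$. Also $\Pr(|rZ|>(1-\ell)w/2)\le2e^{-w^2/C}$. So for $1\le i\le4$,
$$\mathbb E\phi(rZ,\tau,w)^i\le C\{1+\log^+(1/w)\}^ie^{-w^2/C}.$$
This proves the remaining assertions.

(b) By (a), $R$ is upper semicontinuous, positive on $(0,1)$, and zero at both endpoints. It remains to exclude maximizers $\omega\ge\omega_0:=2/(\nu+2)$.

Fix $w$. Put $\varphi(x,\omega)=\phi(x,\sqrt\omega,w)$ and $F_w(\omega)=\mathbb E\varphi(\sqrt{1-\omega}Z,\omega)$. The heat equation for $e^{-\varphi}$ gives $\varphi_\omega=(\varphi_{xx}-\varphi_x^2)/2$. These derivatives grow at most polynomially in $x$, locally uniformly in $\omega\in(0,1)$. Gaussian integration by parts therefore yields
$$F_w'(\omega)=-\tfrac12\mathbb E\,\varphi_x(\sqrt{1-\omega}Z,\omega)^2.$$

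Next, $\sqrt\omega\,\varphi_x=-\bar G$, where $\bar G=\mathbb E[G\mid x+\sqrt\omega G\in wI]$. The conditioning event has probability $e^{-\varphi}<1$. By Jensen's inequality,
$$e^{\bar G^2/2}=\mathbb Ee^{\bar GG}>e^{-\varphi}e^{\bar G^2}.$$
Hence $\bar G^2/2<\varphi$, and
$$(\omega F_w)'=\mathbb E[\varphi-\bar G^2/2]>0.$$
(This monotonicity is a form of Borell's (1982) reverse hypercontractivity.)

Thus $B(\omega)=\int\omega F_w(\omega)\Lambda(dw)$ is increasing on $(0,1)$. By Fatou's lemma, there is $c_0>0$ such that $B(\omega_0-\epsilon)\le B(\omega_0)-c_0\epsilon$ for small $\epsilon>0$. Now
$$R(\omega)=\frac{\omega(1-\omega)^{\nu/2}}{B(\omega)},$$
and the numerator has a smooth maximum at $\omega_0$. So $R(\omega)\le R(\omega_0)<R(\omega_0-\epsilon)$ for all $\omega\ge\omega_0$ and small $\epsilon>0$. ∎

### A.4 The Sparse Model

**Lemma 5** *Suppose that Assumptions 1 and 2 hold, $K\to\infty$, $\log K=o(T)$ and $m=o(\log K)$. Use (A5) with $L=\log K$, and fix $j\in\{0,\dots,k\}$.*

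*(a) Let $\mathcal K\subset\mathbb R^p\times[0,\infty)$ be a compact set on which $J(\|b\|_\Sigma,\tau)>j$. Wpa1, no $(b,v)\in\mathcal F_T$ has $\|v\|_0\le j$ and $(b,\|v\|)\in\mathcal K$.*

*(b) Let $j\ge1$, $\|b\|_0\le k-j$, $\tau>0$ and $J(\|b\|_\Sigma,\tau)<j$. Wpa1, there is $v$ with $\|v\|_0=j$, $\|v\|=\tau$ and $(b,v)\in\mathcal F_T$.*

**Proof of (a).** By compactness, it suffices to treat a neighborhood of one point $(b_0,\tau_0)\in\mathcal K$. Let
$$U_\delta=\{(b,\tau):\|b-b_0\|\le\delta,\ |\tau-\tau_0|\le\delta,\ \tau\ge0\},$$
and define
$$\phi_\delta(z,w)=1\{w<1/\delta\}\,\min\Big\{1/\delta,\ \inf_{(b,\tau)\in U_\delta}\phi(b'z,\tau,w+\delta)\Big\}.$$
By lower semicontinuity, $\phi_\delta(z,w)\uparrow\phi(b_0'z,\tau_0,w)$ as $\delta\downarrow0$. Monotone convergence and Lemma 3 provide $\delta,\epsilon>0$ such that, wpa1,
$$\sum_t\phi_\delta(z_t,w_t)\ge(j+\epsilon)L. \tag{A6}$$

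The set $\mathcal T=\{t:w_t<1/\delta\}$ has at most $CL$ elements wpa1. A union bound conditional on $(\sigma_t)$ shows that, wpa1, $\|z_t\|\le\sqrt L$ and $\max_{i\le K}|\varepsilon_{it}|\le2\sqrt L$ for all $t\in\mathcal T$.

For each of the at most $K^j$ coordinate sets of size $j$, consider the points $(b,v)$ with $v$ supported in that set and $(b,\|v\|)\in U_\delta$. Choose among them a $1/L$-net of size $O(L^{p+j})$. Passing to the nearest net point changes $b'z_t+v'\varepsilon_t$ by $O(L^{-1/2})$ for $t\in\mathcal T$. So if one of these points lies in $\mathcal F_T$, then some net point satisfies
$$b'z_t+v'\varepsilon_t\in(w_t+\delta)I$$
for all but at most $m$ dates in $\mathcal T$.

Condition on base data satisfying (A6) and $|\mathcal T|\le CL$. For a given net point and a given set of exceptional dates, this event has probability at most $\exp\{-(j+\epsilon)L+m/\delta\}$. There are $e^{o(L)}$ exceptional sets, because $m=o(L)$. The union bound is
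$$K^j\,e^{o(L)}\,K^{-j-\epsilon}\to0. \qquad∎$$

**Proof of (b).** Put $\phi_t=\phi(b'z_t,\tau,w_t)$. By Lemmas 3 and 4, there is $\epsilon>0$ such that, wpa1,
$$\sum_t\phi_t\le j(1-2\epsilon)L,\qquad\sum_t(\phi_t^2+2\phi_t)\le CL. \tag{A7}$$
Condition on base data satisfying (A7).

Let $P$ be the law of $j$ independent standard normal vectors $e^1,\dots,e^j\in\mathbb R^T$. Define the event
$$E=\Big\{b'z_t+\frac\tau{\sqrt j}\sum_{i\le j}e^i_t\in w_tI\ \text{ for all }t\le T\Big\}.$$
Its probability is $\pi=\exp(-\sum_t\phi_t)$. Let $P^*=P(\cdot\mid E)$. Under $P^*$, the dates remain independent and the $j$ vectors are exchangeable.

For nonempty $A\subseteq\{1,\dots,j\}$, put
$$\iota_A=\log\frac{P(E\mid e^i,\ i\in A)}{\pi}.$$
This is the log density of the $A$-marginal of $P^*$ relative to that of $P$. It splits into a sum $\sum_t\iota_{A,t}$ over dates, whose terms are independent under $P^*$.

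*Claim 1: $\mathbb E^*\iota_A\le|A|(1-2\epsilon)L$.*

Let $d_i$ be the relative entropy of the first $i$ vectors under $P^*$ with respect to $P$, with $d_0=0$. By the chain rule, $d_i-d_{i-1}$ is the expected relative entropy of the conditional law of $e^i$, given its predecessors, with respect to the standard normal law. By convexity and exchangeability, these increments are nondecreasing in $i$. This is Han's (1978) inequality. Hence $\mathbb E^*\iota_A=d_{|A|}\le|A|d_j/j$. Finally, $d_j=\log(1/\pi)$, so (A7) gives the claim.

*Claim 2: $\operatorname{Var}^*\iota_A\le CL$.*

We have $\iota_{A,t}\le\phi_t$ and $\mathbb E^*e^{-\iota_{A,t}}\le1$. The inequality $(x^-)^2\le2(e^{-x}-1+x)$ gives $\mathbb E^*(\iota_{A,t}^-)^2\le2\phi_t$. So $\mathbb E^*\iota_{A,t}^2\le\phi_t^2+2\phi_t$, and (A7) gives the claim.

Let $E'$ be the part of $E$ on which $\iota_A\le|A|(1-\epsilon)L$ for every nonempty $A$. The claims and Chebyshev's inequality give $P(E')=(1-o(1))\pi$.

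Choose $j$ disjoint groups of $K'=\lfloor K/j\rfloor$ noise factors. Let $M$ count the $j$-tuples, with one factor from each group, whose innovation vectors lie in $E'$. Then $\mathbb EM=(K')^jP(E')$.

Tuples with no factor in common are independent. Two tuples that agree exactly in the positions $A\neq\emptyset$ both lie in $E'$ with probability at most
$$\mathbb E\big[1_{E'}\,\pi e^{\iota_A}\big]\le\pi^2K^{|A|(1-\epsilon)}.$$
There are at most $(K')^{2j-|A|}$ such pairs. Therefore
$$\Pr(M=0)\le\frac{\operatorname{Var}M}{(\mathbb EM)^2}\le(1+o(1))\sum_{A\ne\emptyset}\Big(\frac{K^{1-\epsilon}}{K'}\Big)^{|A|}\to0.$$
Take $v$ with entries $\tau/\sqrt j$ on any tuple counted by $M$. ∎

**Proof of Theorem 1 and Theorem 3(i).** Take $L=\log K$. By Lemma 4(a), $J(\|b\|_\Sigma,\tau)>k$ on some sphere $\|b\|^2+\tau^2=C_0^2$. Lemma 5(a) and star-shapedness place $\mathcal F_T$ inside the ball of radius $C_0$ wpa1. So Lemma 2 applies.

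*Step 1: The limit problem.* For $|S|+j\le k$, define the compact set
$$\mathcal M_{S,j}=\{(b,\tau):\ \operatorname{supp}b\subseteq S,\ \tau\ge0,\ J(\|b\|_\Sigma,\tau)\le j\}.$$
Let $b\ne0$ and $\omega=\tau^2/(\|b\|_\Sigma^2+\tau^2)$. Homogeneity gives $J(\|b\|_\Sigma,\tau)=\|b\|_\Sigma^\nu/R(\omega)$. By Cauchy–Schwarz,
$$\max_{\mathcal M_{S,j}}\gamma'b=s(S)\,(jR^*)^{1/\nu}.$$
When this value is positive, the maximizers are exactly the points with $b=(jR^*)^{1/\nu}\beta(S)$ and $\omega\in\mathcal O$.

Let $V^*$ be the largest of these values. It is positive, because $k\ge2$ and $\gamma\ne0$. A pair $(S,j)$ attains $V^*$ if and only if $S$ is a maximizer in (2) and $j=k-|S|$. In that case $j\ge1$.

*Step 2: The value is attained.* Multiply a maximizer by $1-\delta$ and apply Lemma 5(b). Since $\delta$ is arbitrary, $\max_{\mathcal F_T}\gamma'b\ge V^*-o_p(1)$. Lemma 2 then gives $\gamma'\hat b\ge V^*-o_p(1)$.

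*Step 3: Convergence of solutions.* Put $\mathcal M^*_{S,j}=\mathcal M_{S,j}\cap\{\gamma'b=V^*\}$, and fix $\delta>0$. Consider the points $(b,\tau)$ in the closed ball of radius $C_0$ that satisfy

- $\operatorname{supp}b\subseteq S$ and $\tau\ge0$;
- $\gamma'b\ge V^*-\epsilon$;
- the distance to $\mathcal M^*_{S,j}$ is at least $\delta$, where the distance to the empty set is infinite.

This set is compact. For small $\epsilon$ it is disjoint from $\mathcal M_{S,j}$, so Lemma 5(a) applies to it.

There are finitely many pairs $(S,j)$. Hence, wpa1, $(\hat b,\|\hat v\|)$ lies within $\delta$ of $\mathcal M^*_{\hat S,\hat\jmath}$. In particular this set is nonempty, which proves (i). For (ii), let $\delta\to0$, and choose $[\omega_1,\omega_2]\subset(0,2/(\nu+2))$ with $\mathcal O$ in its interior.

Lemmas 1 and 2 allow bootstrap weights, and $\mathcal F_T$ does not involve them. The statements about bagging follow by a union bound over the draws. ∎

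**Proof of Corollary 1.** Here $s(S)^2=\sum_{i\in S}\gamma_i^2/\Sigma_{ii}$. The function $a(j)=(k-j)j^{2/\nu}$ increases strictly up to $2k/(\nu+2)$ and decreases strictly thereafter. Put $j_0=\lfloor2k/(\nu+2)\rfloor$.

Suppose that a maximizer $S$ in (2) has $j=k-|S|<j_0$. Keeping only its $k-j_0$ strongest members multiplies the objective by at least $a(j_0)/a(j)>1$, a contradiction. With equal strengths, the objective is proportional to $a(j)$, and every $j\in\{1,\dots,k\}$ is available. ∎

### A.5 The Dense Model

Let $\kappa=\int\mathbb E\operatorname{dist}(G,wI)^2\Lambda(dw)$, which is positive and finite. By rescaling,
$$\int\mathbb E\operatorname{dist}(dG,wI)^2\Lambda(dw)=\kappa d^{2+\nu}\qquad(d\ge0).$$
Define
$$\Gamma(b,\tau)=\kappa(\|b\|_\Sigma^2+\tau^2)^{1+\nu/2}-\tau^2.$$

**Lemma 6** *Suppose that Assumptions 1 and 2 hold, $K\to\infty$ and $K=o(T)$. Use (A5) with $L=K$.*

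*(a) If $\Gamma>0$ on a compact set $\mathcal K$, then wpa1 no $(b,v)\in\mathcal F_T$ has $(b,\|v\|)\in\mathcal K$.*

*(b) If $\tau>0$ and $\Gamma(b,\tau)<0$, then wpa1 there is $v$ with $(b,v)\in\mathcal F_T$.*

**Proof.** Let $\mathbf Z$ and $\mathcal E$ have rows $z_t'$ and $\varepsilon_t'$. We apply (A2) conditional on the base data and then take expectations.

(a) It suffices to treat a neighborhood of a point $(b_0,\tau_0)\in\mathcal K$. Put $d_0^2=\|b_0\|_\Sigma^2+\tau_0^2$. Choose $M$ so that
$$\kappa_M:=\int_0^M\mathbb E\operatorname{dist}(d_0G,wI)^2\Lambda(dw)>\tau_0^2.$$
Keep only the rows with $w_t<M$, and let $\mathbf B=\prod_tw_tI$ over those rows. Consider
$$\Phi=\min_{|\|v\|-\tau_0|\le\delta}\operatorname{dist}(\mathbf Zb_0+\mathcal Ev,\mathbf B).$$
Since $\operatorname{dist}(y,\mathbf B)=\max_{\|a\|\le1}\{a'y-\max_{x\in\mathbf B}a'x\}$, this has the form required by (A2). The min–max on the right of (A2) is at least
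$$\operatorname{dist}(\mathbf Zb_0+\tau_0\mathbf G_1,\mathbf B)-\delta\|\mathbf G_1\|-(\tau_0+\delta)\|\mathbf G_2\|,$$
where $\mathbf G_2\in\mathbb R^K$.

By Lemma 3, the first term divided by $\sqrt K$ tends to $\sqrt{\kappa_M}$. Also, $\|\mathbf G_1\|$ and the Frobenius norm $\|\mathbf Z\|_F$ are at most $C\sqrt K$ wpa1, with $C$ independent of $\delta$. Finally, $\|\mathbf G_2\|/\sqrt K\to_p1$. For small $\delta$, (A2) thus gives, wpa1,
$$\Phi\ge\tfrac12(\sqrt{\kappa_M}-\tau_0)\sqrt K>\delta\|\mathbf Z\|_F.$$
So no point with $\|b-b_0\|\le\delta$ and $|\|v\|-\tau_0|\le\delta$ is feasible.

(b) Now use all $T$ rows. By separation, the compact convex sets $\mathbf B$ and $\{\mathbf Zb+\mathcal Ev:\|v\|\le\tau\}$ intersect if
$$\min_{\|a\|=1}\max_{\|v\|\le\tau}\Big\{a'\mathcal Ev+a'\mathbf Zb-\min_{x\in\mathbf B}a'x\Big\}\ge0.$$
Apply (A2), with $a$ as the minimizing variable. On its right side, choose $v=\tau\mathbf G_1/\|\mathbf G_1\|$, where now $\mathbf G_1\in\mathbb R^K$. This bounds the min–max from below by
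$$\tau\|\mathbf G_1\|-\operatorname{dist}(\mathbf Zb+\tau\mathbf G_2,\mathbf B).$$
By Lemma 3, this quantity divided by $\sqrt K$ converges in probability to $\tau-\{\Gamma(b,\tau)+\tau^2\}^{1/2}$, which is positive. ∎

**Proof of Theorem 2.** The function $\Gamma$ is positive on large spheres. So $\mathcal F_T$ lies in a fixed ball wpa1, and Lemma 2 applies.

Put $d^2=\|b\|_\Sigma^2+\tau^2$. The compact set $\{\Gamma\le0\}$ is described by
$$\|b\|_\Sigma^2\le d^2-\kappa d^{2+\nu}.$$
The right side has a unique maximum, at $\kappa d^\nu=2/(\nu+2)$. So $\gamma'b$ has a unique maximizer $(b^*,\tau^*)$ on this set. It has $b^*$ equal to a positive multiple of $\beta(\{1,\dots,p\})$, and
$$(\tau^*)^2/d^2=\kappa d^\nu=2/(\nu+2).$$

For $\delta\in(0,1)$, the point $(1-\delta)(b^*,\tau^*)$ has $\Gamma<0$. Lemmas 6(b) and 2 give $\gamma'\hat b\ge\gamma'b^*-o_p(1)$. Lemma 6(a) and the compactness argument of Step 3 above then give $(\hat b,\|\hat v\|)\to_p(b^*,\tau^*)$. ∎

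### A.6 Clipped Dates and Constant Volatility

**Proof of Theorem 3(ii) and (iii).** Put $d(b,v)=(\|b\|_\Sigma^2+\|v\|^2)^{1/2}$. In each case we find $\lambda$ and $d_0>0$ with two properties.

- (P1) Each fixed $k$-sparse $(b,0)$ with $d(b,0)<d_0$ lies in $\mathcal F_T$ wpa1.
- (P2) For each $d>d_0$, wpa1 no point of $\mathcal F_T$ has $d(b,v)=d$.

Given $(\sigma_t)$, the variables $b'z_t+v'\varepsilon_t$ are i.i.d. $N(0,d(b,v)^2)$.

*Case (ii).* Use (A5) with $L=m$. Define $d_0$ by
$$d_0^\nu\int\Pr(G\notin wI)\,\Lambda(dw)=1.$$
By Lemma 3, the number of constraints violated by $(b,0)$, divided by $m$, tends to $(d(b,0)/d_0)^\nu$. This gives (P1).

For (P2), choose $\delta>0$ so that
$$\int_0^{1/\delta}\Pr(dG\notin(w+\delta)I)\,\Lambda(dw)>1.$$
Let $\mathcal T=\{t:w_t<1/\delta\}$. On the sphere $d(b,v)=d$, take $1/m$-nets over all coordinate sets of size $\min(k,K)$ for $v$. Their total size is $O(K^km^{p+k})=e^{o(m)}$.

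As in Lemma 5(a), wpa1 all entries of $z_t$ and $\varepsilon_t$ with $t\in\mathcal T$ are at most $C\sqrt m$ in absolute value. A point of $\mathcal F_T$ on the sphere therefore yields a net point that falls outside $(w_t+\delta)I$ on at most $m$ dates in $\mathcal T$.

For a given net point, the number of such dates is conditionally a sum of independent indicators. By Lemma 3, its conditional mean exceeds $(1+\epsilon)m$ wpa1, for some $\epsilon>0$. Chernoff's inequality bounds the conditional probability that the sum is at most $m$ by $e^{-m/C}$. A union bound proves (P2).

*Case (iii).* Take $\lambda=(2\log T)^{-1/2}$ and $d_0=1-\ell$, and note that $1-\ell<u-1$. For $0<d<d_0$,
$$T\Pr(dG\notin I/\lambda)\le2T^{1-d_0^2/d^2}\to0,$$
which gives (P1).

For $d>d_0$, there are $\delta,\epsilon>0$ such that $\Pr(dG\notin(1+\delta)I/\lambda)\ge T^{-1+\epsilon}$ for large $T$. Use $1/T$-nets on the sphere. Wpa1 all entries of $z_t$ and $\varepsilon_t$ are at most $C\sqrt{\log(KT)}=o(T)$ in absolute value. So a feasible point yields a net point satisfying all $T$ constraints with $I$ enlarged to $(1+\delta)I$. The union bound is $K^kT^{O(1)}\exp(-T^\epsilon)\to0$, which proves (P2).

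*Conclusion.* In both cases $H/T=o(\lambda^2)$. By (P2) and star-shapedness, Lemma 2 applies and $d(\hat b,\hat v)\le d_0+o_p(1)$. With $s^*=\max_{|S|\le k}s(S)>0$, property (P1) gives
$$d_0s^*-o_p(1)\le\gamma'\hat b\le s(\hat S)\|\hat b\|_\Sigma.$$
There are finitely many sets $S$, so $s(\hat S)=s^*$ wpa1. It follows that $\|\hat b\|_\Sigma\to_pd_0$ and $\|\hat v\|\to_p0$. Near equality in Cauchy–Schwarz gives the direction of $\hat b$. This proves (3). The last assertion of the theorem follows from the sparsity constraint. ∎

### A.7 The Traded Benchmark

**Proof of Proposition 1.** *Existence.* Let $n^\circ\in[\ell+\delta,u-\delta]$ be the given SDF. Substituting $n=n^\circ-\delta\operatorname{sign}x_t(\xi)$ in $\rho$ gives
$$D(\xi)\le u^{\mathsf q}-\delta\,\mathbb E|x_t(\xi)|.$$
Since $\mathbb E|x_t(\xi)|$ is a norm in $\xi$, the function $D$ attains its maximum.

If $\xi_1=0$, then $D(\xi)\le0$, as is seen by substituting $n=1$. On the other hand, $\rho(1,\cdot)$ is Lipschitz, with $\rho(1,x)=x+o(x)$ near zero. So $D(0,\epsilon\mu_X)/\epsilon\to\|\mu_X\|^2>0$ as $\epsilon\downarrow0$. Every maximizer therefore has $\xi_1\ne0$.

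*Uniqueness.* There are two distinct points $a_1,a_2$ such that the concave function $\rho(1,\cdot)$ is not affine on any neighborhood of either. For $\mathsf q=1$ take $\pm1$, and for $\mathsf q=2$ take any two interior points of $2I$.

Let $\xi$ and $\xi'$ be maximizers. Then $\rho(1,\cdot)$ is almost surely affine between $x_t(\xi)$ and $x_t(\xi')$. As $X_t$ has full support, no $a_i$ lies strictly between these two affine functions at any point of $\mathbb R^N$.

Suppose that $x(\xi)=a_i\ne x(\xi')$ at some point. Because $\xi_1\ne0$, a small perturbation of that point would put $a_i$ strictly between them. Hence the two functions agree on the distinct parallel hyperplanes $\{x(\xi)=a_1\}$ and $\{x(\xi)=a_2\}$. This forces $\xi=\xi'$.

*Direction of $\gamma$.* Put $x^*=x_t(\xi^*)$, which has a density and full support. Conditioning first on $\sigma_t$ shows that $\mathbb E[X_t\mid x^*]$ is affine in $x^*$. For any bounded measurable $\chi$, it follows that
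$$\operatorname{Cov}(X_t,\chi(x^*))=\Sigma_X\xi_1^*\,\frac{\operatorname{Cov}(x^*,\chi(x^*))}{\xi_1^{*\prime}\Sigma_X\xi_1^*}.$$

The first-order conditions say that $n^*=\partial_x\rho(1,x^*)$ satisfies $\mathbb En^*=1$ and $\mathbb E[n^*X_t]=0$. Thus $\mu_X=-\operatorname{Cov}(X_t,n^*)$. Both $-n^*$ and $\psi_t^*$ are nonconstant, nondecreasing functions of $x^*$. So $\mu_X$ and $\operatorname{Cov}(X_t,\psi^*_t)$ are both positive multiples of $\Sigma_X\xi_1^*$. Taking the coordinates of $f_t$ completes the proof. ∎

## References

Bakshi, G., T. Christensen, J. Crosby, and X. Gao (2025). Culling the factor zoo. Working paper, January 14.

Barillas, F. and J. Shanken (2017). Which alpha? *Review of Financial Studies 30*, 1316–1338.

Bernardo, A. and O. Ledoit (2000). Gain, loss, and asset pricing. *Journal of Political Economy 108*, 144–172.

Bingham, N., C. Goldie, and J. Teugels (1987). *Regular Variation*. Cambridge University Press.

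Blanchet, J., J. Jorritsma, and B. Zwart (2024). Optimization under rare events: Scaling laws for linear chance-constrained programs. arXiv:2407.11825.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift 180*, 225–234.

Caccioli, F., I. Kondor, and G. Papp (2015). Portfolio optimization under expected shortfall: Contour maps of estimation error. arXiv:1510.04943.

Calafiore, G. and M. Campi (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control 51*, 742–753.

Campi, M. and S. Garatti (2011). A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications 148*, 257–280.

Dybvig, P. and J. Ingersoll (1982). Mean-variance theory in complete markets. *Journal of Business 55*, 233–251.

El Gamal, A. and E. van der Meulen (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory 27*, 120–122.

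El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Annals of Statistics 38*, 3487–3566.

Gamarnik, D. and I. Zadik (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics 50*, 880–903.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 84–106. Springer.

Gospodinov, N., R. Kan, and C. Robotti (2014). Misspecification-robust inference in linear asset-pricing models with irrelevant risk factors. *Review of Financial Studies 27*, 2139–2170.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control 36*, 133–156.

Kan, R. and C. Zhang (1999). GMM tests of stochastic discount factor models with useless factors. *Journal of Financial Economics 54*, 103–127.

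Kondor, I., S. Pafka, and G. Nagy (2007). Noise sensitivity of portfolio selection under various risk measures. *Journal of Banking and Finance 31*, 1545–1573.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory 7*, 186–199.

Stojnic, M. (2013). Another look at the Gardner problem. arXiv preprint.

Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Young, M. (1998). A minimax portfolio selection rule with linear programming solution. *Management Science 44*, 673–683.
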